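# Optimized Portfolios of One-Time Requests: When a Lower Bid Rescues a Higher One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-time spot request starts when the price first falls to its bid and is terminated when the price next exceeds it. A lower bid can therefore finish a job that a higher bid loses. We ask how much a user gains by submitting $m$ copies of a job at once, to a single market, with different bids under a price cap. The job needs $K$ uninterrupted slots and must start by slot $n$.

For i.i.d. prices with a continuous distribution, we find the sharp bound on the gain in success probability for every $m$. The factor never exceeds $K/(K-1)$. We then let the price follow a mean-zero random walk with bounded integer steps, with the cap one tick below the initial price. As $K,n\to\infty$, we determine the optimal success probability, uniformly in $m$, and asymptotically optimal bids. One bid succeeds with probability of order $K^{-1/2}$. The best portfolio succeeds with probability tending to one if and only if $m\gg\sqrt K$ and $n\gg K\ln^2K$.

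**Index Terms:** Cloud pricing, spot instance, one-time request, replication, random walk.

## I. Introduction

Cloud providers sell idle capacity at a discount and reserve the right to take it back. A user who cannot checkpoint a job must weigh this discount against the chance of losing all progress.

### A. Cloud Pricing Schemes

We use the market of Zhang, Ghosh and Aggarwal [1]. An on-demand instance has a fixed price and is never interrupted. A spot instance runs while the spot price is at most the user's bid. After an interruption, a *persistent* request waits and resumes, whereas a *one-time* request is closed.

Raising a persistent bid only adds running slots. One-time requests lack this monotonicity. Suppose a job needs three slots and the prices are $5,4,5,3,3,3$. The bid $4$ starts early and is terminated after one slot. The bid $3$ is still waiting at that point, and it finishes the job.

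### B. Research Challenges and Contributions

The authors of [1] optimize one bid and the on-demand share of the job. They close by suggesting replication, and leave the number of machines and their bids open. We ask whether replication can help *inside one market*, where every copy faces the same prices and only the bids differ.

Nearby bids tend to fail together, while distant bids may not start before the deadline. We resolve this trade-off in two price models. Throughout, all requests are placed at time zero and none is resubmitted.

- **Independent prices:** For continuous i.i.d. prices, as in [1], $m$ bids multiply the success probability by at most an explicit constant $\gamma_m<K/(K-1)$, and this constant is sharp (Proposition 1).
- **Random-walk prices:** For bounded mean-zero integer steps and a cap one tick below the initial price, the optimum over all portfolios is asymptotically the value of a concave program with two parameters (Proposition 2). Its solution gives the spacing of the bids (Proposition 3).
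- **Machines, deadline and cost:** In that model, high reliability needs $m\gg\sqrt K$ and $n\gg K\ln^2K$. Given such a deadline, any fixed reliability below one costs $O(K)$ machine slots in expectation (Claim 1). Proposition 4 treats higher caps.

### C. Related Literature

**Spot bidding:** Zheng et al. [2] derive optimal single bids, and [1] adds deadlines and an on-demand share. Zhang et al. [3] use two bids in one market, for persistent requests under i.i.d. prices. Bhuyan et al. [4] schedule deadline jobs adaptively against adversarial spot availability. The rescue effect above does not arise in these formulations.

**Replication and price dynamics:** Voorsluys and Buyya [5] place a duplicate in a different market, because copies running in the same market fail together. Proposition 1 supports that choice for independent prices, and Proposition 2 shows that correlation over time can change the conclusion. Agmon Ben-Yehuda et al. [6] found autoregressive behavior in EC2 prices. We use the random walk as an idealization of strong correlation.

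**Points of increase:** Dvoretzky, Erdős and Kakutani [7] proved that Brownian motion has no point of increase. Peres [8] showed that a symmetric $n$-step walk has one with probability of order $1/\ln n$. Our logarithm has the same origin. Bertoin [9] studied increase through random covering. The passage from a first-entrance decomposition to an energy estimate comes from potential theory, where it gives hitting probabilities within a factor of two [10]. We borrow both ideas. To our knowledge, the exact constants, the limit law under a deadline, and the optimization over sets of levels are new.

Section II sets up the model and Section III states the results. Section IV evaluates the formulas, and Section V concludes. The proofs are in the appendices.

## II. System Model

Slots are numbered $t=0,1,\dots$ and the spot price is $\pi(t)$. The symbol $\pi$ alone denotes the usual constant. In the notation of [1], the job has execution time $t_e$ and deadline $t_s$, a slot has length $t_k$, and a share $q$ runs on demand. We fix $q$ and set
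$$K=(1-q)t_e/t_k,\qquad n=t_s/t_k-K,$$
where $K\ge2$ and $n\ge0$ are integers.

A replica with bid $p$ starts in the first slot with $\pi(t)\le p$. It is *running* until the price first exceeds $p$ again. It *completes* if it runs for at least $K$ slots, and it *succeeds* if it also starts by slot $n$. It is billed for at most $K$ slots. Bids are limited by a cap $p_{\max}$, the most the user will pay for a slot.

**Definition 1.** A *portfolio* is a finite set of bids, each at most $p_{\max}$. It succeeds if one of its replicas does.

The user's problem is
$$\text{(P1)}\qquad P_m(K,n)=\sup_{|A|\le m}\mathbb P(A\text{ succeeds}),\qquad 1\le m\le\infty .$$

We consider two price models.

**Model IID.** The prices are independent with a continuous distribution function $F_\pi$.

**Model RW.** Here $\pi(t)=\varphi(X_t)$, where $\varphi$ is any strictly decreasing map from $\mathbb Z$ into the price range. The walk $X$ starts at $0$. Its steps are i.i.d. integers in $[-D,D]$, with mean zero, variance $\sigma^2>0$, and greatest common divisor one. Thus $X_t$ counts the ticks by which the price has fallen. A bid is equivalent to a *depth* $a$, and is accepted when $X_t\ge a$. Until Section III-C we take $p_{\max}=\varphi(1)$, so depths are positive integers.

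**Table I. Key terms and symbols in Model RW**

| Symbol | Definition |
|---|---|
| $T_a$ | Start time, $\min\{t:X_t\ge a\}$ |
| $O_a$ | Overshoot, $X_{T_a}-a$ |
| $\mathbb P_x$ | Law of the walk started at $x$ |
| $\tau$ | $\min\{t:X_t<0\}$ |
| $s_K(x)$ | Completion probability at overshoot $x$, $\mathbb P_x(\tau\ge K)$ |
| $V(x)$ | $x-\mathbb E_xX_\tau$, which lies in $[x+1,x+D]$ |
| $c_K$ | $\sqrt{2/(\pi\sigma^2K)}$ |
| $Z$ | A standard normal variable |

We use three classical facts.

- **(R1)** For each fixed $x\ge0$, $s_K(x)\sim c_KV(x)$ as $K\to\infty$. See, for example, [11].
- **(R2)** The overshoot $O_d\in\{0,\dots,D-1\}$ converges in law as $d\to\infty$. This is the renewal theorem for ladder heights [12].
- **(R3)** As $d\to\infty$, $\sigma^2T_d/d^2$ converges in law to $Z^{-2}$, whose Laplace transform is $e^{-\sqrt{2\lambda}}$. This follows from Donsker's theorem.

By (R2), $\kappa_d=\mathbb EV(O_d)$ has a limit $\kappa\ge1$. For steps $\pm1$, $\kappa=\sigma=1$. The letter $C$ denotes constants that depend only on the step law.

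## III. User Bidding Strategies

### A. Model IID

Let $u=F_\pi(p_{\max})>0$. The best single bid is the cap, and
$$P_1=\bigl(1-(1-u)^{n+1}\bigr)u^{K-1}.$$

**Proposition 1.** *In Model IID, $P_m\le\gamma_mP_1$ for every finite $m$, where*
$$\gamma_1=1,\qquad \gamma_{m+1}=1+\frac1{K-1}\Bigl(\frac{K-1}{K}\gamma_m\Bigr)^K .$$
*The supremum of $P_m/P_1$ over $u$ and $n$ equals $\gamma_m$, and $\gamma_m$ increases to $K/(K-1)$.*

*Proof.* See Appendix A.

For long jobs, the restriction to one bid in [1] therefore loses very little reliability under that paper's price model.

### B. Model RW

We first count how many separate attempts a portfolio makes.

**Definition 2.** For depths $a\le b$ in $A$, we say that $a$ *covers* $b$ if replica $a$ is running when $b$ starts. A depth is a *leader* if no smaller depth in $A$ covers it. Put
$$g(a)=\mathbb E[V(O_a);\ a\text{ is a leader}],\qquad G(A)=\sum_{a\in A}g(a).$$

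**Lemma 1.** *Every depth in $A$ is covered by exactly one leader. Moreover, for $b\in A$,*
$$\kappa_b=g(b)+\kappa\sum_{a\in A,\ a<b}(1+\epsilon_{ab})\frac{g(a)}{b-a}.\tag{1}$$
*Here $1+\epsilon_{ab}\ge0$ and $|\epsilon_{ab}|\le\epsilon(b-a)$, for a bounded function $\epsilon(d)\downarrow0$ that depends only on the step law.*

*Proof.* See Appendix B.

The kernel $1/(b-a)$ limits what can be gained by crowding bids together. For $\Delta\ge2$, define
$$\Gamma(m,\Delta)=\Bigl(\frac1{\kappa m}+\frac{\ln\Delta}{\Delta}\Bigr)^{-1},\qquad \Gamma(0,\Delta)=0 .$$

**Lemma 2.** *For each $\eta>0$ there is a constant $C_\eta$ such that:*

*(a) If $|A|\le m$ and $A$ lies within $\Delta$ consecutive depths, then $G(A)\le(1+\eta)\Gamma(m,\Delta)+C_\eta$.*

*(b) If $m\le\Delta$ and $x\ge0$ is an integer, the evenly spaced portfolio $A=\{x+\lceil i\Delta/m\rceil:1\le i\le m\}$ has $G(A)\ge(1-\eta)\Gamma(m,\Delta)-C_\eta$.*

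*Proof.* See Appendix C.

**Lemma 3.** *Let $A$ lie within $\Delta\ge2$ consecutive depths, and let $f(A)$ be the probability that some replica completes. As $K\to\infty$, uniformly in $A$ and $\Delta$,*
$$\frac{(1-o(1))\,c_KG(A)}{1+Cc_K\Delta/\ln\Delta}\le f(A)\le(1+o(1))\,c_KG(A)\le \frac{Cc_K\Delta}{\ln\Delta}.$$

*Proof.* See Appendix D.

Even spacing is thus asymptotically best within a short range of depths. It remains to divide the bids among the ranges. We measure the number of machines and the deadline by
$$\mu=\kappa c_Km,\qquad \theta=\frac{2\sigma\sqrt n\,c_K}{\ln n}=\frac1{\ln n}\sqrt{\frac{8n}{\pi K}} .$$
For a bid density $\nu:(0,\infty)\to[0,\infty]$, let
$$\Lambda_\nu(y)=\int_0^y\frac{\nu(z)}{1+\nu(z)}\,dz,\qquad \Phi(\nu)=1-\mathbb E\,e^{-\Lambda_\nu(\theta|Z|)},$$
where the integrand is $1$ when $\nu=\infty$. The limiting problem is
$$\text{(P2)}\qquad \Psi(\mu,\theta)=\sup\Bigl\{\Phi(\nu):\int_0^\infty\nu\le\mu\Bigr\}.$$

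**Proposition 2 (main result).** *In Model RW with cap $\varphi(1)$, as $K,n\to\infty$,*
$$P_m(K,n)=\Psi(\mu,\theta)+o(\min\{1,\theta\}),$$
*uniformly in $1\le m\le\infty$.*

*Proof.* See Appendix E.

No relation between $K$ and $n$ is required. The step law enters the limit only through $\kappa/\sigma$, and it disappears when $m=\infty$.

**Proposition 3.** *Let $\mu,\theta>0$.*

*(a) For finite $\mu$, (P2) has a maximizer $\nu^*$, unique up to null sets. It is nonincreasing, has bounded support, and for some $\lambda>0$ satisfies*
$$\nu^*(y)=\Bigl(\sqrt{w(y)/\lambda}-1\Bigr)^+,\qquad w(y)=\mathbb E\bigl[e^{-\Lambda_{\nu^*}(\theta|Z|)};\ \theta|Z|>y\bigr].$$

*(b) $\Psi(\infty,\theta)=1-e^{\theta^2/2}\operatorname{erfc}(\theta/\sqrt2)$.*

*(c) $\Psi(\mu,\theta)\le1-e^{-\mu}$, and the difference tends to zero as $\theta\to\infty$, uniformly in $\mu$.*

*Proof.* See Appendix F, which does not use Proposition 2.

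The proof of Proposition 2 constructs the bids. For fixed finite $\mu$ and $\theta$, consecutive bids near depth $z\sigma\sqrt n$ are about
$$\frac{\kappa\ln n}{2\nu^*(\theta z)}$$
ticks apart. They are densest at the cap, thin out at lower prices, and stop at a finite value of $z$.

**Claim 1.** *In the setting of Proposition 2:*

*(a) $P_m\to1$ if and only if $m/\sqrt K\to\infty$ and $n/(K\ln^2K)\to\infty$. Under the second condition alone, $P_m=1-e^{-\mu}+o(1)$.*

*(b) $P_1=\Theta(K^{-1/2})$. If $n=o(K\ln^2K)$, then*
$$P_\infty\sim\frac{4}{\pi\ln n}\sqrt{\frac nK}.$$

*(c) If $m\to\infty$, any portfolio of $m$ bids is billed for at most $(2+o(1))\mu K$ machine slots in expectation.*

*Proof.* See Appendix G.

When $n=K$, replication multiplies the success probability by a factor of order $\sqrt K/\ln K$, compared with at most $K/(K-1)$ in Model IID. When $n\gg K\ln^2K$, a fixed failure probability $\varepsilon$ needs
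$$m\sim\frac\sigma\kappa\sqrt{\frac{\pi K}{2}}\,\ln\frac1\varepsilon$$
requests. Most of them are terminated quickly, so the expected bill is at most $(2+o(1))K\ln(1/\varepsilon)$ slots.

### C. Model RW with a Higher Cap

If the cap is at or above the initial price, one replica can start immediately. The others then insure against its failure.

**Proposition 4.** *In Model RW with cap $\varphi(-h)$, for an integer $h\ge0$, the optimal success probability is*
$$s_K(h)+\bigl(1-s_K(h)\bigr)\Psi(\mu,\theta)+o(1)$$
*as $K,n\to\infty$, uniformly in $h$ and $m$.*

*Proof.* See Appendix H.

## IV. Numerical Studies

The numbers below are evaluations of our formulas, not simulations or measurements.

The one-hour job with five-minute slots in [1] has $K=12$ when $q=0$. In Model IID, a second bid raises its success probability by a factor of at most $1.032$. For three bids the factor is at most $1.047$, and for any number it is at most $1.091$.

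Table II gives the limiting success probability in Model RW with unlimited machines. The failure probability decays only like $\sqrt{2/\pi}/\theta$, because the price may stay above the waiting bids for a long time.

**Table II. Limiting success probability with cap $\varphi(1)$**

| $\theta$ | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| $\Psi(\infty,\theta)$ | 0.301 | 0.477 | 0.664 | 0.811 | 0.902 |

## V. Conclusions and Future Work

The value of replicating a one-time request within one market depends on the price dynamics. For long jobs it is negligible under independent prices. Under the random-walk model it can raise a vanishing success probability to nearly one, with thresholds at $\sqrt K$ machines and $K\ln^2K$ slots of waiting time.

The random-walk results are asymptotic, and we prove no rate of convergence. Mean-reverting prices, unbounded price spikes, and the joint minimization of cost over $q$ and the portfolio remain open.

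## Appendix A: Proof of Proposition 1

Put $k=K-1$. The variables $U_t=F_\pi(\pi(t))$ are independent and uniform. Adding bids cannot hurt, so let the bids have quantiles $u\ge u_1>\dots>u_m>0$. Write $T^1\le\dots\le T^m$ for their start times, and put $v_i=u_i/u_1$.

Let $E_i$ be the event that $i$ is the least index that succeeds. For $i\ge2$ this requires $T^i>T^{i-1}$, since otherwise replica $i-1$ succeeds too. Given $T^1$ and $T^{i-1}$, the variable $U_{T^{i-1}}$ is uniform on $[0,u_{i-1}]$. Hence
$$\mathbb P(E_i)\le\mathbb P(T^1\le n)\,(1-v_i/v_{i-1})\,u_i^k .$$
Since $\mathbb P(E_1)=\mathbb P(T^1\le n)u_1^k\le P_1$, the success probability is at most $P_1$ times
$$1+\sum_{i=2}^m v_i^k(1-v_i/v_{i-1}).\tag{2}$$

Let $H_m$ be the supremum of (2). Factoring out $x=v_2$ gives
$$H_1=1,\qquad H_{m+1}=1+\sup_{0<x<1}x^k(H_m-x).$$
If $H_m<K/k$, the supremum occurs at $x=kH_m/K$, and $H_{m+1}=1+(kH_m/K)^K/k$. This map is increasing, strictly convex, and tangent to the identity at $K/k$. Thus $H_m=\gamma_m\uparrow K/k$.

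For sharpness, fix the $v_i$, take $u_i=uv_i$, and let $n\to\infty$. Consider the event that $T^i>T^{i-1}$ and that $U_t>u$ in the slot following each of $T^1,\dots,T^{i-1}$. It has probability at least $1-v_i/v_{i-1}-mu$ and is determined by time $T^i$. On this event, replicas $1,\dots,i-1$ all fail. So in the limit,
$$\mathbb P(E_i)\ge(1-v_i/v_{i-1}-mu)\,u^kv_i^k,\qquad \mathbb P(E_1)=P_1=u^k .$$
Letting $u\to0$ attains (2). ∎

## Appendix B: Proof of Lemma 1

Covering is transitive. Also, if $a<a'$ both cover $b$, then $a$ covers $a'$. The smallest depth covering $b$ is therefore the only leader that covers it.

Whether $a$ is a leader is known at time $T_a$. With
$$r(x,d)=\mathbb E_x[V(O_d);\ T_d<\tau],$$
the strong Markov property gives
$$\kappa_b=g(b)+\sum_{a<b}\mathbb E[r(O_a,b-a);\ a\text{ is a leader}].$$
The overshoot takes finitely many values, so it suffices to prove that, for each fixed $x$,
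$$r(x,d)\sim\kappa V(x)/d.\tag{3}$$

For $0\le y\le d$, optional stopping gives
$$y=(d+O(1))\,\mathbb P_y(T_d<\tau)+\mathbb E_y[X_\tau;\ \tau<T_d].$$
Thus $\mathbb P_x(T_d<\tau)\sim V(x)/d$ for fixed $x$, and $\mathbb P_y(T_d<\tau)\to1/2$ for $y=d/2+O(1)$. For such $y$,
$$r(y,d)=\kappa_{d-y}-\mathbb E_y[\kappa_{d-X_\tau};\ \tau<T_d]\to\kappa/2 .$$
Conditioning at $T_{\lceil d/2\rceil}$ now gives $r(x,d)\sim(2V(x)/d)(\kappa/2)$, which is (3). ∎

## Appendix C: Proof of Lemma 2

Bounded values of $\Delta$ are absorbed in $C_\eta$, so let $\Delta\to\infty$. All estimates are uniform in $A$ and $m$.

**(a)** Put $G=G(A)$ and $Q=\sum_a g(a)^2$. Then $G^2/m\le Q\le CG$.

For $s>0$, the function $z\mapsto\sum_{a\in(z,z+s]}g(a)$ has integral $sG$ and is supported on an interval of length at most $\Delta+s$. Cauchy–Schwarz gives
$$Q+2\sum_{a<b}g(a)g(b)\Bigl(1-\frac{b-a}s\Bigr)^+\ge\frac{sG^2}{\Delta+s}.$$
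Let $\ell=\sqrt{\ln\Delta}$, and integrate against $s^{-2}ds$ over $[\ell^2,\Delta/\ell^2]$.

The right side becomes at least $(1-o(1))G^2\ln\Delta/\Delta$. On the left, the term $Q$ contributes at most $Q/\ell^2$. A pair at distance $d$ receives weight at most $\min\{1/d,\,2/\ell^2\}$. Since $\sum_ag(a)g(a+d)\le Q$ for each $d$, the pairs with $d\le\ell$ contribute at most $2Q/\ell$. Therefore
$$\sum_{b-a>\ell}\frac{g(a)g(b)}{b-a}\ge(1-o(1))\,G^2\frac{\ln\Delta}\Delta-o(G).\tag{4}$$

Multiply (1) by $g(b)/\kappa$, sum over $b$, and discard the nonnegative terms with $0<b-a\le\ell$. Because $\kappa_b\to\kappa$, the left side is at most $(1+\eta)G+C_\eta$. Using (4) and $Q\ge G^2/m$, we obtain
$$(1+\eta+o(1))\,G+C_\eta\ge(1-o(1))\,G^2/\Gamma(m,\Delta).$$
So either $G\le C_\eta/\eta$ or $G\le(1+2\eta+o(1))\Gamma(m,\Delta)$. Renaming $\eta$ proves (a).

**(b)** Put $s=\Delta/m\ge1$. The $j$-th bid after $a$ is at distance at least $\lfloor js\rfloor\ge\max\{j,\ (j-1)s,\ js/2\}$. Hence
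$$\sum_{b>a}\frac{1+\epsilon_{ab}}{b-a}\le\frac1s\Bigl(2+\sum_{j\le\Delta}\frac{1+2\epsilon(j)}j\Bigr)=(1+o(1))\frac{m\ln\Delta}{\Delta}.$$
Summing (1) over $b$ gives
$$(1-\eta)\kappa m-C_\eta\le(1+o(1))\,\kappa m\,G/\Gamma(m,\Delta).$$
Since $\Gamma(m,\Delta)\le\kappa m$, this proves (b). ∎

## Appendix D: Proof of Lemma 3

If a replica completes, so does the leader that covers it. Hence $f(A)=\mathbb P(N\ge1)$, where $N$ counts the completing leaders. By (R1) and Lemma 2(a),
$$\mathbb EN=(1+o(1))\,c_KG(A)\le Cc_K\Delta/\ln\Delta .\tag{5}$$
This gives the upper bounds.

When the first completing leader is terminated, no replica is running. The waiting bids form a new portfolio, with depths measured from the current position, and (5) applies to it. Thus $\mathbb EN\le f(A)(1+Cc_K\Delta/\ln\Delta)$, which gives the lower bound. ∎

## Appendix E: Proof of Proposition 2

Take any sequence of triples $(K,n,m)$ with $K,n\to\infty$. Passing to subsequences, we may assume that $\theta$ is bounded or that $\theta\to\infty$.

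### Case 1: $\theta$ is bounded

Fix a small $\delta>0$ and a large $H$. Put
$$\Delta=\lfloor\delta\sigma\sqrt n\rfloor,\qquad J=\lceil H/\delta\rceil,\qquad S_j=T_{j\Delta}.$$
Block $j\ge0$ consists of the depths in $(j\Delta,(j+1)\Delta]$. Let $\mathcal F_j$ be the history up to time $S_j$.

We take limits first along the sequence, then as $\delta\to0$, and then as $H\to\infty$. An error is *negligible* if its ratio to $\theta$ vanishes in this iterated limit. The notation $o(\cdot)$ refers to the first limit. Constants in $O(\cdot)$ may depend on $H$, on the bound for $\theta$, and on $\lambda$ below. Every estimate is uniform over portfolios.

We have $c_K\Delta/\ln\Delta\sim\delta\theta$ and $c_K=o(\theta)$. Lemma 3 therefore gives the following bound.

> **(∗)** Condition on the history at a stopping time, and choose $\Delta$ consecutive depths. The probability that a replica at one of these depths starts at or after that time and completes is at most $C\delta\theta$.

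Replicas that start exactly at the stopping time add only $O(c_K)$, by (R1).

**Step 1: separating the blocks.** Delete all bids in blocks $j\ge J$. Kolmogorov's inequality gives $\mathbb P(S_j\le n)\le C(j\delta)^{-2}$. By (∗), the deletion changes the success probability by at most $C\theta/H$.

Next put $\Delta'=\lceil\Delta/\sqrt{\ln\Delta}\rceil$, and delete the bids in the first and last $\Delta'$ depths of each remaining block. By Lemma 3, this costs at most $CJc_K\Delta'/\ln\Delta'=o(\theta)$.

Let $A_j$ be the bids left in block $j$. Let $B_j$ be the event that one of them completes, and put $f_j=\mathbb P(B_j)\le C\delta\theta$. By (R2), the conditional law of the overshoot at depth $j\Delta+\lfloor\Delta'/2\rfloor$, given $\mathcal F_j$, is within $o(1)$ of a fixed law in total variation. Together with (∗), this gives
$$\mathbb P(B_j\mid\mathcal F_j)=f_j+o(\theta).\tag{6}$$

Let $R_j$ be the event that a replica of $A_j$ is running at time $S_{j+1}$. On $R_j$, a leader of $A_j$ is running at that time, at least $\Delta'$ ticks past its own depth. By (3), the bound $V\ge1$, and Lemma 2(a),
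$$\mathbb P(R_j\mid\mathcal F_j)\le\frac{C\Delta}{\Delta'\ln\Delta}=o(1).\tag{7}$$
The event $B_j\cup R_j$ belongs to $\mathcal F_{j+1}$. Hence $\Omega_j=\bigcap_{i<j}(B_i\cup R_i)^c$ belongs to $\mathcal F_j$.

Success of the remaining portfolio implies $\bigcup_{j<J}(B_j\cap\{S_j\le n\})$. If this union occurs without success, a replica completes that starts after time $n$ and lies within $\Delta$ depths of $\max_{t\le n}X_t$. By (∗), this has probability $O(\delta\theta)$.

Split the union according to the first $B_j$ that occurs. The events $\bigcap_{i<j}B_i^c$ and $\Omega_j$ differ only within $\bigcup_{i<j}R_i$, which belongs to $\mathcal F_j$ and has probability $o(1)$. Using (6), we conclude that the original portfolio satisfies
$$\mathbb P(A\text{ succeeds})=\sum_{j<J}f_j\,\mathbb P(\Omega_j,\ S_j\le n)+\text{negligible}.\tag{8}$$

**Step 2: separating completion from elapsed time.** Put $\rho_j=\prod_{i<j}(1-f_i)$. We show that, in the first two limits,
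$$\max_{j<J}\bigl|\mathbb P(\Omega_j,\ S_j\le n)-\rho_j\,\mathbb P(|Z|\ge j\delta)\bigr|\to0.\tag{9}$$

Fix $\lambda>0$ and condition on $\mathcal F_j$. At time $S_j$, start an independent exponential clock of rate $\lambda/n$. By (R3), it rings before $S_{j+1}$ with probability
$$1-e^{-\delta\sqrt{2\lambda}}+o(1)=O(\delta)+o(1).$$
We bound the probability that this happens and $B_j$ also occurs. On $B_j$, let $T^*$ be the start time of the first completing replica of $A_j$. There are three possibilities.

1. The clock rings before $T^*$. Applying (∗) in the slot in which it rings bounds the probability by $O(\delta^2)+o(1)$.
2. It rings in $[T^*,T^*+K-1)$. The probability is at most $C\delta\theta\min\{1,\lambda K/n\}\le C\theta\sqrt{\lambda K/n}=O(1/\ln n)$.
3. It rings later. At the stopping time $T^*+K-1$, the walk exceeds $j\Delta$, so at most $\Delta$ ticks of the block remain. Memorylessness, (R3) and (∗) bound the probability by $O(\delta^2)+o(1)$.

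Combining these bounds with (6) and (7), we obtain
$$\begin{aligned}\mathbb E\bigl[e^{-\lambda(S_{j+1}-S_j)/n};\ (B_j\cup R_j)^c\bigm|\mathcal F_j\bigr]&=e^{-\delta\sqrt{2\lambda}}-f_j+O(\delta^2)+o(1)\\&=e^{-\delta\sqrt{2\lambda}}(1-f_j)+O(\delta^2)+o(1).\end{aligned}$$
The same holds for $\lambda=0$. Iterating over at most $J$ blocks gives
$$\mathbb E[e^{-\lambda S_j/n};\ \Omega_j]=\rho_je^{-j\delta\sqrt{2\lambda}}+O(\delta)+o(1).\tag{10}$$

Suppose (9) fails. A diagonal choice gives a violating sequence along which $\delta\to0$, $j\delta\to z$, $\rho_j\to\rho$, and the error in (10) vanishes for every rational $\lambda\ge0$. By the continuity theorem for Laplace transforms, the measures $\mathbb P(\Omega_j,\ S_j/n\in\cdot)$ converge weakly to $\rho$ times the law of $z^2/Z^2$. That law has no atom at $1$. So $\mathbb P(\Omega_j,\ S_j\le n)\to\rho\,\mathbb P(|Z|\ge z)$, a contradiction.

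Since $\sum_jf_j=O(\theta)$, equations (8) and (9) yield
$$\mathbb P(A\text{ succeeds})=W(f)+\text{negligible},\qquad W(f)=1-\mathbb E\prod_{j<J,\ j\delta\le|Z|}(1-f_j).\tag{11}$$
The function $W$ is increasing and 1-Lipschitz in each coordinate.

**Step 3: optimizing.** Given $\nu_0,\dots,\nu_{J-1}\in[0,\infty]$, let $\nu$ equal $\nu_j$ on $(j\delta\theta,(j+1)\delta\theta]$ and zero beyond these intervals. Put $\hat f_j=\delta\theta\,\nu_j/(1+\nu_j)$. Then
$$W(\hat f)=\Phi(\nu)+O(\delta\theta).\tag{12}$$
Indeed, replacing the product by an exponential costs at most $\sum_j\hat f_j^2$, and the interval containing $\theta|Z|$ contributes at most $\delta\theta$.

For the upper bound, take any portfolio of at most $m$ bids and set $\nu_j=\kappa c_K|A_j|/(\delta\theta)$. Then $\int\nu\le\mu$. Lemmas 2(a) and 3 give
$$f_j\le c_K\Gamma(|A_j|,\Delta)+o(\theta)=\hat f_j+o(\theta).$$
By (11) and (12), its success probability is at most $\Psi(\mu,\theta)$ plus a negligible error.

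For the lower bound, take any feasible density $\tilde\nu$, and let $\nu_j$ be its average on $(j\delta\theta,(j+1)\delta\theta]$. Jensen's inequality for $x/(1+x)$ gives
$$\Phi(\nu)\ge\Phi(\tilde\nu)-\delta\theta-\theta\,\mathbb E(|Z|-H)^+ .$$
In each block $j<J$, place
$$m_j=\min\{\Delta,\ \lfloor\delta\theta\nu_j/(\kappa c_K)\rfloor\}$$
evenly spaced bids. This uses at most $m$ bids in total.

Rounding changes $c_K\Gamma$ by at most $\kappa c_K=o(\theta)$, and $c_K\Gamma(\Delta,\Delta)\sim\delta\theta$. So $c_K\Gamma(m_j,\Delta)\ge\hat f_j-o(\theta)$, whichever term attains the minimum. Lemmas 2(b) and 3, together with the $o(\theta)$ cost of the deletions in Step 1, give
$$f_j\ge\hat f_j-O(\delta^2\theta)-o(\theta).$$
By (11) and (12), this portfolio succeeds with probability at least $\Phi(\tilde\nu)$ minus a negligible error, uniformly in $\tilde\nu$.

Neither $P_m$ nor $\Psi$ depends on $\delta$ or $H$. Hence $P_m=\Psi(\mu,\theta)+o(\theta)$.

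### Case 2: $\theta\to\infty$

By Proposition 3(c), it suffices to show that $P_m=1-e^{-\mu}+o(1)$.

For the lower bound, fix $\theta_0>0$ and choose $n'\le n$ whose deadline parameter tends to $\theta_0$. Apply Case 1 to $P_m(K,n')\le P_m(K,n)$. Then let $\theta_0\to\infty$ and use Proposition 3(c).

The upper bound is trivial if $\mu\to\infty$. If $\mu\to0$, it follows from the union bound $P_m\le C\mu$. So assume that $\mu\to\mu_0\in(0,\infty)$ and $|A|=m\to\infty$.

As $b-a\to\infty$, the conditional mean of $V(O_b)$ at time $T_a$ is $\kappa_{b-a-O_a}$, which tends to $\kappa$. Hence $\sum_{a\in A}V(O_a)$ has mean $\kappa m+o(m)$ and variance $o(m^2)$.

A leader $a$ completes with conditional probability $s_K(O_a)$, and its outcome is known before the next leader starts. Conditioning on one leader at a time gives
$$1=\mathbb E\Bigl[\mathbf 1\{\text{no replica completes}\}\prod_{\text{leaders }a}\bigl(1-s_K(O_a)\bigr)^{-1}\Bigr].$$
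By (R1), the product is at most $\exp\bigl((1+o(1))c_K\sum_{a\in A}V(O_a)\bigr)$. This quantity is uniformly bounded and converges in probability to $e^{\mu_0}$. So no replica completes with probability at least $e^{-\mu_0}-o(1)$. ∎

## Appendix F: Proof of Proposition 3

**(a)** Decreasing rearrangement preserves $\int\nu$ and does not decrease any $\Lambda_\nu(y)$. We may therefore take a maximizing sequence of nonincreasing densities, and these satisfy $\nu(y)\le\mu/y$. Helly's theorem gives a pointwise convergent subsequence. Its limit is feasible by Fatou's lemma and optimal by bounded convergence.

The map $x/(1+x)$ is strictly concave, and $1-e^{-x}$ is concave and strictly increasing. Since $|Z|$ is unbounded, $\Phi$ is strictly concave, which gives uniqueness.

The derivative of $\Phi$ at $\nu^*$ in a bounded, compactly supported, feasible direction $\psi$ is $\int\psi\,w/(1+\nu^*)^2$. Moving mass from one set to another cannot increase $\Phi$. So, almost everywhere, $w/(1+\nu^*)^2$ equals a constant $\lambda$ where $\nu^*>0$ and is at most $\lambda$ elsewhere. The function $w$ is positive and decreases to zero. This gives $\lambda>0$, the stated formula, and the bounded support.

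**(b)** The density $\nu\equiv\infty$ is optimal, and $\mathbb Ee^{-\theta|Z|}=e^{\theta^2/2}\operatorname{erfc}(\theta/\sqrt2)$.

**(c)** The upper bound follows from $\Lambda_\nu\le\mu$. Taking $\nu=\mu/\sqrt\theta$ on $(0,\sqrt\theta]$ gives
$$\Psi(\mu,\theta)\ge\mathbb P(|Z|\ge\theta^{-1/2})\Bigl(1-\exp\Bigl(-\frac1{\mu^{-1}+\theta^{-1/2}}\Bigr)\Bigr).$$
The right side tends to $1-e^{-\mu}$ uniformly in $\mu$. ∎

## Appendix G: Proof of Claim 1

**(a)** By Proposition 3(b) and (c), $\Psi\to1$ exactly when $\mu\to\infty$ and $\theta\to\infty$. These conditions are equivalent to $m/\sqrt K\to\infty$ and $n/(K\ln^2K)\to\infty$. Both assertions now follow from Propositions 2 and 3(c).

**(b)** By (R1), every single bid succeeds with probability at most $Cc_K$. The bid at depth one succeeds with probability at least $\mathbb P(T_1\le n)s_K(0)$, which is of order $c_K$. If $n=o(K\ln^2K)$, then $\theta\to0$, and Proposition 2 gives $P_\infty\sim\theta\,\mathbb E|Z|=\theta\sqrt{2/\pi}$.

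**(c)** By (R1), the expected number of billed slots is at most
$$\sum_{a\in A}\mathbb E\sum_{i=1}^Ks_i(O_a)=(2+o(1))Kc_K\sum_{a\in A}\kappa_a=(2+o(1))\mu K.\qquad∎$$

## Appendix H: Proof of Proposition 4

We keep the notation $P_m$ for the optimum with cap $\varphi(1)$, and set $P_0=0$. All bids at depths $-h,\dots,0$ start at time zero. If one of them succeeds, so does the bid at depth $-h$. Let $E$ be the event that this bid succeeds. It is determined by time $K$ and has probability $s_K(h)$.

Let $d=\lceil\sqrt{K\ln K}\rceil$. Kolmogorov's inequality gives $\mathbb P(T_d\le K)=o(1)$. By Lemma 3, the probability that any replica at depths $1,\dots,d$ completes is also $o(1)$. The bids still waiting at time $K$ form a portfolio with less time remaining. So, for any portfolio $A$ of positive depths and any event $E'$ determined by time $K$,
$$\mathbb P(E',\ A\text{ succeeds})\le\mathbb P(E')\,P_{|A|}(K,n)+o(1).\tag{13}$$

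Taking $E'=E^c$ bounds the optimum by $s_K(h)+(1-s_K(h))P_m+o(1)$.

Conversely, combine the bid at depth $-h$ with an optimal portfolio of at most $m-1$ positive depths. One exists because only depths up to $Dn$ can start in time. Inclusion–exclusion and (13) with $E'=E$ show that the success probability is at least $s_K(h)+(1-s_K(h))P_{m-1}-o(1)$. Finally, $0\le P_m-P_{m-1}\le Cc_K$, and Proposition 2 completes the proof. ∎
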